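\documentclass[prd,onecolumn,eqsecnum,letterpaper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Two-sided bounds on parameter estimation errors at arbitrary signal-to-noise ratio from the zero-noise posterior: the linear phase case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we bound from above and from below, at every signal-to-noise ratio (SNR), the smallest error with which the parameters of a waveform can be measured in Gaussian noise. We assume that the amplitude is known, that the phase is linear in the parameters, and that the prior is Gaussian on real parameters and uniform on angles. The spectrum and the number of parameters are arbitrary. Both bounds are computed from the posterior of a signal injected without noise. We prove that the covariance of this posterior is a lower bound on the mean square error matrix of every estimator. We also prove that the error of the posterior mean is at most one quarter of the same covariance, evaluated at half the SNR with a prior twice as wide. The error is thus determined up to 6~dB of signal and prior scale, including the threshold region, where the Cram\'er--Rao bound and its asymptotic corrections fail. Neither end of this window can be moved, even at the price of a constant factor in the error. The results cover arrival time and phase, first post-Newtonian inspirals, and higher order inspirals with free phasing coefficients. The lower bound applies to the maximum likelihood estimator, but we show that no such upper bound holds for it uniformly in the number of parameters.
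\end{abstract}

\maketitle

\section{Introduction}

Many signals seen by gravitational wave interferometers are close to the detection threshold. For such signals the inverse of the Fisher information matrix, or Cram\'er--Rao lower bound (CRLB), can be far smaller than the errors observed in Monte Carlo simulations \cite{Bala,Vallisneri,Cokelaer}. Zanolin, Vitale and Makris \cite{ZVM} addressed this problem by expanding the covariance of the maximum likelihood estimator (MLE) in inverse powers of the signal-to-noise ratio (SNR). Their second order term indicates where the CRLB stops being accurate. It accounts for only part of the simulated error below that point, and it shows that the required SNR can grow considerably with the number of unknown parameters. The underlying question is how to obtain the error from the waveform alone, at any SNR and with any number of parameters.

Besides asymptotic expansions, the literature offers two main analytical or noise-free approaches. (a) The Ziv--Zakai and Weiss--Weinstein bounds \cite{ZZ,WW,Bell,Jeong}, applied to inspirals in \cite{NV}, are lower bounds that take side lobes into account. They come with no general guarantee of tightness, and in the threshold region they are supplemented by approximations \cite{Mallat} or by the analysis of particular pulses \cite{Merhav}. (b) One can inject a signal, set the noise realization to zero, and quote the width of the resulting posterior. Such \emph{zero-noise injections} are widely used in forecasts \cite{Nissanke,Rodriguez}, as is the related Asimov data set in particle physics \cite{Cowan}. Their usual justification is the linearized signal approximation \cite{Rodriguez}, which holds in the regime where the Fisher matrix is already adequate.

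In this paper we show that approach (b) gives rigorous bounds in both directions, with no approximation. We consider signals of known amplitude whose phase is linear in the parameters, in Gaussian noise, with Gaussian priors on real parameters and uniform priors on angles. Let $\nu_1$ be the zero-noise posterior, and let $\nu_{1/4}$ be its normalized fourth root. The latter is the zero-noise posterior at half the SNR with a prior twice as wide. We prove that the minimum mean square error matrix $C$ satisfies
\begin{equation*}
\Cov(\nu_1)\;\preceq\;C\;\preceq\;\tfrac14\Cov(\nu_{1/4}).
\end{equation*}
No condition is placed on the SNR, the smoothness of the ambiguity function, its side lobes, or the number of parameters. The exponents $1$ and $1/4$ are both optimal. We also construct an estimator whose error has \emph{exactly} the distribution $\nu_{1/4}$, and we obtain two-sided bounds for a large class of loss functions. We know of no earlier upper and lower bounds for this problem that match within a fixed factor of SNR for all spectra and in all dimensions.

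The lower bound holds for every estimator, including the MLE. The upper bound is attained by the posterior mean, and we show that it can fail for the MLE. The two-mass 3.5 post-Newtonian (PN) family used in \cite{ZVM} has a nonlinear phase, and it is covered only when its phasing coefficients are treated as free parameters.

The closest earlier results that we know come from other fields. For discrete Gaussians on a lattice, Regev and Stephens-Davidowitz \cite{RSD} proved that shifting the lattice increases the covariance, which is an analogue of our lower bound. For plane rotators, Messager, Miracle-Sole and Pfister \cite{MMP} proved that phase disorder decreases correlations (see \cite{GS} for the connection with inference). Both inequalities hold for each noise realization. In our problem the second would replace the signal in each frequency bin by the modulus of the noisy data, which loses all information on the signal as the bins become narrow. The exponents $1$ and $1/4$ appear in the bounds of Kolchinsky and Tracey \cite{KT} on the entropy of a Gaussian mixture, but these do not control the error of an individual parameter.

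Our proofs borrow three ideas. The first is Ginibre's passage from two replicas to their sum and difference \cite{Ginibre}. The second is the replacement of many weak observations by a few strong ones, as in information percolation \cite{AB,PW}. The third is the representation of estimators by operators, as in quantum estimation \cite{Personick,Holevo}, together with a Fourier argument of the kind used by Stam \cite{Stam}.

In section \ref{Bounds} we define the model and present the bounds. In section \ref{Inspiral} we describe how they apply to inspiral signals. In section \ref{OneDim} we consider a single unknown parameter and compare with the expansion of \cite{ZVM} and with the Ziv--Zakai bound. In section \ref{Full} we study the effect of many unknown parameters. Section \ref{Conclusions} contains the conclusions, and the bounds are derived in the appendix.

\section{Bounds for the errors of linear phase signals in colored Gaussian noise}\label{Bounds}

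\subsection{Signal model}

The parameter $\theta$ consists of $d\ge0$ real numbers and $m\ge0$ angles, so that $\theta\in\Theta=\R^d\times\T^m$ with $\T=\R/2\pi\Z$. We write $\theta_{\rm r}$ for the vector of its real coordinates, and we set $\Theta^*=\R^d\times\Z^m$. The detector output is the sum of stationary Gaussian noise, with one-sided spectral density $S_h(f)$, and of a signal
\begin{equation}\label{model}
h(f,\theta)=A(f)\,e^{i\theta\cdot\psi(f)},\qquad \psi(f)\in\Theta^* ,
\end{equation}
where $A$ and $\psi$ are known measurable functions. The noise-weighted spectrum and the SNR are
\begin{equation}
\mu(\ud f)=\frac{4|A(f)|^2}{S_h(f)}\,\ud f,\qquad \rho^2=\int\ud\mu<\infty .
\end{equation}
After dividing the data by $A(f)$, the signal becomes the element $h_\theta=e^{i\theta\cdot\psi}$ of the real Hilbert space $H=L^2(\mu;\mathbb C)$, with scalar product $\langle k,l\rangle=\re\int \bar k\, l\,\ud\mu$. The data $x$ are the outputs of all linear filters,
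\begin{equation}\label{data}
x(k)=\langle k,h_\theta\rangle+w(k),\qquad k\in H,
\end{equation}
where $w$ is a centered Gaussian process with $E[w(k)w(l)]=\langle k,l\rangle$. If $\gamma$ is the distribution of pure noise, the likelihood with respect to $\gamma$ is $L_\theta(x)=\exp[x(h_\theta)-\rho^2/2]$.

We take (\ref{data}) as the definition of the model, and we allow $\mu$ to be any finite Borel measure on a Euclidean space. An atom of mass $\lambda$ is called a \emph{line} of power $\lambda$. It yields one complex number, equal to $\sqrt\lambda\,e^{i\theta\cdot\psi}$ plus noise with independent standard real and imaginary parts. In this generality the model includes every continuous family for which $\langle h_a,h_b\rangle$ depends only on $a-b$. Indeed, Bochner's theorem represents this function as $\int\cos[(a-b)\cdot\psi]\,\ud\mu$, and the estimation problem depends only on the scalar products of the waveforms.

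The prior density is $\varpi(\theta)\propto\exp(-\theta^TP\theta/2)$. Here $P$ is positive definite on the real coordinates and zero on the angles. A different prior mean can be absorbed in $A(f)$. Unless otherwise stated, $E[\,\cdot\,]$ averages over the prior and the noise. We are interested in
\begin{equation}
C=E\big[\Cov(\theta_{\rm r}\,|\,x)\big],\qquad
q(\xi)=E\Big[\,\big|E[e^{i\xi\cdot\theta}\,|\,x]\big|^2\Big],\quad \xi\in\Theta^*.
\end{equation}
The matrix $C$ is the average posterior covariance. It is also the mean square error matrix of the posterior mean, and it is the smallest such matrix among all estimators. Similarly $1-q(\xi)$ is the smallest mean square error with which $e^{i\xi\cdot\theta}$ can be estimated.

\subsection{The bounds}

If the data are equal to $h_0$, without noise, the posterior is proportional to $e^{-U}$, where
\begin{equation}\label{U}
U(\theta)=\tfrac12\theta^TP\theta+\tfrac12\|h_\theta-h_0\|^2
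=\tfrac12\theta^TP\theta+\int(1-\cos\theta\cdot\psi)\,\ud\mu .
\end{equation}
For $\beta>0$ we let $\nu_\beta$ be the probability distribution on $\Theta$ with density proportional to $e^{-\beta U}$. It is symmetric, and we define
\begin{equation}
\Gamma_\beta=\beta\int\theta_{\rm r}\theta_{\rm r}^T\,\ud\nu_\beta,\qquad
\widehat\nu_\beta(\xi)=\int\cos(\xi\cdot\theta)\,\ud\nu_\beta .
\end{equation}
We write $X\preceq Y$ when $Y-X$ is positive semidefinite. The following two theorems are proved in the appendix.

\begin{theorem}\label{ThmCov}
For every model of the form above with $d\ge1$,
\begin{equation}\label{main}
\Gamma_1\;\preceq\;C\;\preceq\;\Gamma_{1/4}.
\end{equation}
\end{theorem}

\begin{theorem}\label{ThmLaw}
For every model of the form above and every $\xi\in\Theta^*$,
\begin{equation}\label{mainchar}
\widehat\nu_{1/4}(\xi)\;\le\;q(\xi)\;\le\;\widehat\nu_1(\xi).
\end{equation}
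Moreover, there is a randomized estimator $\widehat\theta$ such that $\widehat\theta-\theta$ has distribution $\nu_{1/4}$. If $d=0$, the error has this distribution for each true value of $\theta$.
\end{theorem}

At a fixed SNR in the threshold region the two sides of (\ref{main}) may be far apart. They match in the following sense. Fix the shape $\mu/\rho^2$ of the spectrum and display the dependence on $\rho$ and $P$. Since $U$ is multiplied by $4$ under $(\rho,P)\to(2\rho,4P)$, Theorem \ref{ThmCov} is equivalent to
\begin{equation}\label{tight}
4\,C(2\rho,4P)\;\preceq\;\Gamma_1(\rho,P)\;\preceq\;C(\rho,P).
\end{equation}
A zero-noise injection therefore never overstates the error. Its forecast is achieved, with a factor of two to spare in standard deviation, once the SNR is doubled and the prior width is halved.

\begin{corollary}\label{Cor}
(i) Let $\ell(\theta)=\int(1-\cos\xi\cdot\theta)\,\omega(\ud\xi)$, where $\omega$ is a $\sigma$-finite positive measure on $\Theta^*$. Then
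\begin{equation}
\tfrac12\int\ell\,\ud\nu_1\;\le\;\inf_{\widehat\theta}E[\ell(\widehat\theta-\theta)]\;\le\;\int\ell\,\ud\nu_{1/4}.
\end{equation}
If $d=0$ the same bounds hold for the frequentist minimax risk.

(ii) Let $d=0$, and fix the shape of the spectrum, $\xi\in\Z^m$ and $c\in(0,1)$. Let $\rho_*$ be the infimum of the SNRs at which $q(\xi)\ge c$, and let $\rho_0$ be the infimum of those at which $\widehat\nu_1(\xi)\ge c$. Then $\rho_0\le\rho_*\le2\rho_0$.
\end{corollary}

\begin{proof}
For any estimator,
\begin{equation*}
2E[1-\cos\xi\cdot(\widehat\theta-\theta)]=E|e^{i\xi\cdot\widehat\theta}-e^{i\xi\cdot\theta}|^2\ge1-q(\xi)\ge1-\widehat\nu_1(\xi).
\end{equation*}
Integration against $\omega$ gives the lower bound in (i), and the maximum risk is at least the average risk. The upper bounds are attained by the estimator of Theorem \ref{ThmLaw}. For $d=0$, $\nu_{1/4}$ at SNR $2\rho$ is $\nu_1$ at SNR $\rho$, so (ii) follows from (\ref{mainchar}).
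\end{proof}

The losses in (i) include $1-\cos\phi$ for an angle $\phi$, and $|\theta_{\rm r}|^s$ for $0<s<2$. They also include $1-\exp(-|\theta_{\rm r}|^2/\delta^2)$, which is a smooth version of the probability of an error larger than $\delta$.

The exponents in Theorem \ref{ThmCov} cannot be improved, even if a constant factor is allowed.

\begin{theorem}\label{ThmSharp}
Over the models with $d=1$, the ratio $C/\Gamma_\beta$ is unbounded for each $\beta>1/4$, and the ratio $\Gamma_\beta/C$ is unbounded for each $0<\beta<1$.
\end{theorem}

The two statements are proved in sections \ref{OneDim} and \ref{Full} respectively.

Finally, the lower bound is at least as strong as the Bayesian CRLB. Suppose that the Fisher matrix $F=\int\psi\psi^T\ud\mu$ is finite and that $F+P$ is invertible. Integration by parts under $\nu_1$ gives $\int\theta_j\,\partial_kU\,\ud\nu_1=\delta_{jk}$ for $j\le d$ and all $k$. It also gives $\int\nabla U\nabla U^T\ud\nu_1=\int\nabla^2U\,\ud\nu_1\preceq F+P$. By the Cauchy--Schwarz inequality, $\Gamma_1$ dominates the real block of $(F+P)^{-1}$.

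\section{Application to inspiral waveforms}\label{Inspiral}

In the stationary phase approximation, the restricted 3.5PN waveform of \cite{ZVM} is $\mathcal Af^{-7/6}e^{i\Psi(f)}$. Collecting equal powers of $f$, and absorbing the constant terms in $\phi$, we can write
\begin{equation}\label{PN}
\Psi(f)=2\pi ft-\phi+\sum_{k\in\{0,2,3,4,6,7\}}\kappa_kf^{(k-5)/3}+\kappa_5'\ln f+\kappa_6'f^{1/3}\ln f ,
\end{equation}
where the coefficients are functions of the two masses. We keep $\mathcal A$ and the frequency band fixed. Then (\ref{PN}) has the form (\ref{model}), for any noise curve with finite SNR, in each of the following cases.

(I) The masses are known, and the unknowns are $t$, or $t$ and $\phi$.

(II) The phase is truncated at 1PN and all four of its parameters are unknown. In terms of the chirp mass $\mathcal M$, the total mass $M$ and the symmetric mass ratio $\eta$,
\begin{equation*}
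\kappa_0=\frac{3}{128}(\pi\mathcal M)^{-5/3},\qquad
\kappa_2=\frac{5}{96\,\pi\eta M}\left(\frac{743}{336}+\frac{11}{4}\eta\right).
\end{equation*}
The parameters $(t,\phi,\kappa_0,\kappa_2)$ are equivalent to $(t,\phi,\mathcal M,\eta)$ on the physical region. The Gaussian prior is placed on $(t,\kappa_0,\kappa_2)$, and it does not enforce the boundary of that region.

(III) The phase is kept to 3.5PN, and any set of coefficients is treated as free, as in parametrized tests of general relativity.

In each case the bounds require only an integration of $e^{-\beta U}$ over the parameters. For example, if $t$ has prior width $\sigma$ and $\phi$ is uniform, integration over $\phi$ leaves the density
\begin{equation}\label{timing}
\nu_\beta(t)\propto e^{-\beta t^2/2\sigma^2}\,I_0\!\left(\beta\left|\int e^{2\pi ift}\mu(\ud f)\right|\right),
\end{equation}
where $I_k$ denotes the modified Bessel function. The timing error at every SNR is then bounded by the second moments of (\ref{timing}) for $\beta=1$ and $\beta=1/4$.

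If the amplitude $\mathcal A$ is random and independent of $\theta$, revealing it can only reduce the error. Hence $C$ still dominates the average of $\Gamma_1$ over $\mathcal A$. We prove the upper bound only for known amplitude.

\section{A single unknown parameter}\label{OneDim}

In this section $d=1$ and $m=0$.

\subsection{Relation with the asymptotic expansion}

Let $\psi(f)=2\pi f$, and let the spectrum have a density of bounded support and a fixed shape. Put $F=\int\psi^2\ud\mu$ and $K=\int\psi^4\ud\mu$. The one-parameter formula of \cite{ZVM} gives the second order variance $C_2=-F^{-3}\langle h''',h'\rangle=K/F^3$.

Near the origin $U(t)=(F+P)t^2/2-Kt^4/24+O(\rho^2t^6)$. Everywhere $U(t)\ge Pt^2/2+c\rho^2\min(t^2,1)$ for some $c>0$, so Laplace's method applies. A centered Gaussian of variance $s^2$ has $\Cov(t^2,t^4)=12s^6$. Taking $s^{-2}=\beta(F+P)$ we find, as $\rho\to\infty$,
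\begin{equation}\label{expansion}
\Gamma_\beta=\frac1{F+P}+\frac{C_2}{2\beta}+O(\rho^{-6}).
\end{equation}
Both bounds thus reduce to the CRLB at high SNR. The lower bound contains one half of the correction of \cite{ZVM} and the upper bound contains twice that correction. Unlike the expansion, they remain valid at every SNR.

\subsection{Relation with the Ziv--Zakai bound}

The usual binary Ziv--Zakai bound, with valley filling, is \cite{Bell,Jeong}
\begin{equation*}
Z=\frac12\int_0^\infty t\,\sup_{u\ge t}e(u)\,\ud t,\qquad
e(u)=\iint\min\{\varpi(\theta)L_\theta,\ \varpi(\theta+u)L_{\theta+u}\}\,\ud\theta\,\ud\gamma .
\end{equation*}
Bounding the minimum by the geometric mean gives $e(u)\le e^{-U(u)/4}$. Consider a pulse with $\langle h_t,h_0\rangle=0$ for $|t|\ge\tau$, and a prior of width $\sigma>\tau$. Splitting the integrals at $|t|=\tau$ gives
\begin{equation}
Z\le\frac{\tau^2}4+2\sigma^2e^{-\rho^2/4},\qquad
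\Gamma_1\ge\frac{\sigma^2-\tau^2}{1+e^{\rho^2}\tau/\sigma}.
\end{equation}
For $\sigma\gg\tau$, the bound $Z$ falls to a small fraction of $\sigma^2$ at an SNR that does not depend on $\sigma/\tau$. The true error remains of order $\sigma^2$ at least until $\rho^2=\ln(\sigma/\tau)$. This logarithmic threshold is well known (see \cite{Merhav}). The example shows that $Z$ can misplace the threshold by an unbounded factor, which (\ref{tight}) rules out for $\Gamma_1$.

\subsection{Optimality of the exponent $1/4$}

Take a single line with $\psi=1$. The data depend on $\theta$ only modulo $2\pi$. For $0<u<2\pi$ they cannot distinguish $u$ from $u-2\pi$, and so, for every $\rho$,
\begin{equation*}
C\ge4\pi^2\int_0^{2\pi}\frac{\varpi(u)\varpi(u-2\pi)}{\varpi(u)+\varpi(u-2\pi)}\,\ud u
\ge4\pi^2\int_\pi^{2\pi}\varpi(u)\,\ud u=e^{-\pi^2P/2+o(P)}
\end{equation*}
as $P\to\infty$. For fixed $P$ and $\rho\to\infty$, $\nu_\beta$ converges, together with its second moment, to the distribution on $2\pi\Z$ with weights proportional to $e^{-\beta P\theta^2/2}$. The second moment of this limit is $e^{-2\pi^2\beta P+o(P)}$. If $\beta>1/4$, taking first $\rho$ and then $P$ to infinity gives $C/\Gamma_\beta\to\infty$. This proves the first statement of Theorem \ref{ThmSharp}.

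\section{Many unknown parameters}\label{Full}

In (\ref{main}), additional unknown parameters enter only through marginalization of $\nu_\beta$. We now use models with many unknown angles to complete the proof of Theorem \ref{ThmSharp} and to examine the MLE. We need the expansion
\begin{equation}\label{Bessel}
e^{\beta\lambda\cos\phi}\propto1+2\sum_{k\ge1}c_k\cos k\phi,\qquad
0\le c_k=\frac{I_k(\beta\lambda)}{I_0(\beta\lambda)}\le\left(\frac{\beta\lambda}2\right)^k .
\end{equation}

\subsection{Optimality of the exponent $1$}

Fix $\beta<1$ and $\epsilon>0$, and choose $\lambda>0$ with $\beta(1+\lambda/2)<1$. Let $t$ be a real parameter with a standard Gaussian prior. The signal consists of $n$ groups of $r$ lines, all of power $\lambda$. Group $j$ has its own unknown angles $\phi_{j1},\dots,\phi_{j,r-1}$, and its lines have phases
\begin{equation*}
\phi_{j1},\ \dots,\ \phi_{j,r-1},\quad \epsilon t-\sum_i\phi_{ji}.
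\end{equation*}
Let $T_j$ be the product of the $r$ data of group $j$, divided by $\lambda^{r/2}$. Given the parameters, the $T_j$ are independent, with mean $e^{i\epsilon t}$ and $E|T_j|^2=(1+2/\lambda)^r$. Take $n=\lceil\epsilon^{-6}(1+2/\lambda)^r\rceil$. The estimator $(n\epsilon)^{-1}\im\sum_jT_j$ has variance at most $\epsilon^4$, and its bias is at most $\epsilon^2|t|^3/6$ in absolute value. Therefore $C\le2\epsilon^4$.

On the other hand, integrating out the angles with (\ref{Bessel}) gives
\begin{equation*}
\nu_\beta(t)\propto e^{-\beta t^2/2}\Big[1+2\sum_{k\ge1}c_k^r\cos k\epsilon t\Big]^n .
\end{equation*}
As $r\to\infty$ we have $n\sum_kc_k^r=O\big(\epsilon^{-6}[\beta(1+\lambda/2)]^r\big)\to0$. The last factor then tends to $1$ uniformly, and $\Gamma_\beta\to1$. Since $\epsilon$ is arbitrary, Theorem \ref{ThmSharp} is proved.

\subsection{The maximum likelihood estimator}

The next example is of Neyman--Scott type \cite{NS}. It shows that the upper bounds cannot be extended to the MLE uniformly in the dimension, for any choice of $\beta$.

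\begin{proposition}\label{PropML}
For every $\Lambda>0$ there is a sequence of models with $d=0$, containing an angle $\phi_0$, with the following properties. For each $\beta>0$, the marginal of $\nu_\beta$ in $\phi_0$ converges to the density proportional to $e^{\beta\Lambda\cos\phi_0}$. The error of the MLE of $\phi_0$ converges to the uniform distribution, and it still does so if the SNR is multiplied by any constant.
\end{proposition}

\begin{proof}
Take one line of power $\Lambda$ and phase $\phi_0$. Add $n$ pairs of lines with phases $\phi_j$ and $\phi_j+\phi_0$, each of power $\lambda=n^{-2/3}$. We use only that $\Lambda$ is fixed, $n\lambda\to\infty$ and $n\lambda^2\to0$. These properties survive a constant rescaling of the SNR.

The marginal of $\nu_\beta$ is proportional to $e^{\beta\Lambda\cos\phi_0}[1+2\sum_kc_k^2\cos k\phi_0]^n$, and the first claim follows from (\ref{Bessel}).

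Let $z_0$ be the datum of the first line and $(z_j,z_j')$ those of the pairs. After maximization over $\phi_1,\dots,\phi_n$, the log-likelihood of the value $\phi$ of $\phi_0$ is, up to a constant,
\begin{equation}\label{profile}
\sqrt\Lambda\,\re(\bar z_0e^{i\phi})+\sqrt\lambda\sum_{j=1}^n|z_j+z_j'e^{-i\phi}| .
\end{equation}
The distribution of this process does not depend on the true $\phi_1,\dots,\phi_n$, so we may take them uniform. The likelihood ratio of the $n$ pairs with respect to pure noise then has second moment $I_0(2\lambda)^n\to1$. We may therefore replace the pairs by pure noise, at a vanishing cost in total variation.

The terms of the sum in (\ref{profile}) are now independent and identically distributed stationary processes on $\T$, with square integrable Lipschitz constants. Center (\ref{profile}) by a constant and divide it by $\sqrt{n\lambda}$. The first term tends to zero. By the central limit theorem in the space of continuous functions \cite{JM}, the second converges to a continuous stationary Gaussian process. Its increments between distinct points have positive variance, so its maximum is almost surely attained at a single point (\cite{KP}, Lemma 2.6). By stationarity this point is uniform, and the maximizer of (\ref{profile}) converges to it in distribution.
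\end{proof}

\section{Conclusions}\label{Conclusions}

For signals of known amplitude and linear phase in Gaussian noise, with Gaussian or uniform angular priors, we showed that two zero-noise posteriors bound the best achievable error from both sides. The bounds hold at every SNR and in every dimension. They contain the CRLB as their high SNR limit in the regular one-parameter case, and the 6~dB window between them is optimal. Within this class, zero-noise forecasts can be used below the range of validity of the Fisher matrix, with an error of known sign and a known margin in SNR. We have not obtained an upper bound for unknown amplitude, or bounds for families with nonlinear phase such as the two-mass 3.5PN waveform.

\appendix
\section{Derivation of the bounds}

We identify the data with their coordinates in an orthonormal basis of $H$, and we use jointly measurable versions of $(k,x)\mapsto x(k)$. Throughout, $D=d+m$.

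\subsection{The upper bounds}

We degrade the data with a random filter, chosen so that the posterior of the degraded problem can be described exactly. Draw $V$ from $\nu_{1/4}$, independently of $\theta$ and $w$, and represent its angles in $[-\pi,\pi)$. Let $w'$ be a further independent copy of the noise. Define
\begin{equation}\label{filter}
c=\cos\frac{V\cdot\psi}2,\qquad s=\sin\frac{V\cdot\psi}2,\qquad x'(k)=x(ck)+w'(sk),
\end{equation}
and
\begin{equation}
a=\theta-V/2,\qquad b=\theta+V/2 .
\end{equation}
The map $(\theta,V)\mapsto(a,b)$ is a bijection of $\Theta\times\Theta$ that preserves Lebesgue measure. Indeed, it is the composition of a translation of $\theta$ at fixed $V$ and a translation of $V$ at fixed $a$.

\begin{lemma}\label{LemRep}
Given $x'$ alone, $a$ and $b$ are independent, and each has density proportional to $\sqrt{\varpi(\cdot)L_\cdot(x')}$.
\end{lemma}

\begin{proof}
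Given $\theta$ and $V$, the process $x'$ is Gaussian. Its covariance is $\langle ck,cl\rangle+\langle sk,sl\rangle=\langle k,l\rangle$, and its mean corresponds to the signal $c\,h_\theta=(h_a+h_b)/2$. Also $\|h_V-h_0\|=\|h_a-h_b\|$. The joint density of $(a,b,x')$ with respect to $\ud a\,\ud b\,\ud\gamma$ is therefore proportional to
\begin{equation*}
\exp\Big[-\tfrac12\theta^TP\theta-\tfrac18V^TPV-\tfrac18\|h_a-h_b\|^2
+\tfrac12x'(h_a+h_b)-\tfrac18\|h_a+h_b\|^2\Big].
\end{equation*}
By the parallelogram identity,
\begin{equation*}
\tfrac12\theta^TP\theta+\tfrac18V^TPV=\tfrac14(a^TPa+b^TPb),\qquad
\|h_a-h_b\|^2+\|h_a+h_b\|^2=4\rho^2 .
\end{equation*}
The density is thus a constant times $\sqrt{\varpi(a)L_a(x')}\,\sqrt{\varpi(b)L_b(x')}$.
\end{proof}

On the real coordinates, $\theta=(a+b)/2$ and $V=b-a$. With $\Sigma=E[\Cov(a_{\rm r}|x')]$, Lemma \ref{LemRep} gives $E[V_{\rm r}V_{\rm r}^T]=2\Sigma$ and $E[\Cov(\theta_{\rm r}|x')]=\Sigma/2$. Since $x'$ is computed from $x$ and from independent random variables,
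\begin{equation}
C\preceq E[\Cov(\theta_{\rm r}|x')]=\tfrac14E[V_{\rm r}V_{\rm r}^T]=\Gamma_{1/4}.
\end{equation}
In the same way, Lemma \ref{LemRep} and Jensen's inequality give
\begin{equation}
\widehat\nu_{1/4}(\xi)=E[e^{i\xi\cdot(b-a)}]=E\Big[\big|E[e^{i\xi\cdot a}|x']\big|^2\Big]
\le E\Big[\big|E[e^{i\xi\cdot a}|x,V,w']\big|^2\Big]=q(\xi).
\end{equation}
The last equality holds because $E[e^{i\xi\cdot a}|x,V,w']=e^{-i\xi\cdot V/2}E[e^{i\xi\cdot\theta}|x]$.

To construct the estimator of Theorem \ref{ThmLaw}, form $x'$ by (\ref{filter}). Draw $\tilde b$, using fresh randomness, from the density proportional to $\sqrt{\varpi(\cdot)L_\cdot(x')}$, and set
\begin{equation}
\widehat\theta=\tilde b+V/2 .
\end{equation}
Then $\widehat\theta-\theta=\tilde b-a$. By Lemma \ref{LemRep}, $(a,\tilde b)$ has the same distribution as $(a,b)$, so the error is distributed as $V$.

Suppose that $d=0$. In distribution, a shift of the true parameter by $\theta_0$ multiplies the data by $e^{i\theta_0\cdot\psi}$. This operation preserves the law of the noise, commutes with multiplication by $c$ and $s$, and shifts $\tilde b$ by $\theta_0$. Hence the distribution of the error does not depend on the true parameter.

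\subsection{Representation of estimators by matrices}

We turn to the lower bounds. For $k\in H$ let $T_k=\exp[x(k)-\|k\|^2/2]$. At fixed $\theta$,
\begin{equation}\label{gaussmom}
E_\theta[T_k]=e^{\langle k,h_\theta\rangle},\qquad
E_\theta[T_kT_l]=e^{\langle k+l,h_\theta\rangle+\langle k,l\rangle}.
\end{equation}
It suffices to bound the error of estimators that are finite linear combinations of the $T_k$. These combinations are dense in $L^4(\gamma)$ (\cite{Janson}, Theorem 2.12). The marginal density $\bar L=\int\varpi(\theta)L_\theta\,\ud\theta$ of the data has norm at most $e^{\rho^2/2}$ in $L^2(\gamma)$. By the Cauchy--Schwarz inequality, convergence in $L^4(\gamma)$ then implies convergence in $L^2(\bar L\gamma)$. As bounded functions are dense in the latter space, so are the combinations of the $T_k$. Real coefficients suffice for real estimators.

Let $\cN=(f_1,\dots,f_N)$ be a Poisson sample of frequencies with intensity $\mu$. That is, $N$ is Poisson with mean $\rho^2$, and the $f_i$ are independent with distribution $\mu/\rho^2$. For $v\in L^1(\mu)$,
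\begin{equation}\label{pgf}
E\prod_i[1+v(f_i)]=\exp\int v\,\ud\mu .
\end{equation}
Write $\psi_i=\psi(f_i)$. On $(\mathbb C^2)^{\otimes N}$, with Hermitian product $(\cdot,\cdot)$ antilinear in the first argument, define a unit vector and a Hermitian matrix by
\begin{equation}
u_\theta=\bigotimes_{i=1}^N\frac1{\sqrt2}\begin{pmatrix}1\\ e^{i\theta\cdot\psi_i}\end{pmatrix},\qquad
O_k=\bigotimes_{i=1}^NX(k(f_i)),\qquad
X(z)=\begin{pmatrix}1&\bar z\\ z&1\end{pmatrix}.
\end{equation}
To a finite sum $T=\sum_j\alpha_jT_{k_j}$ we associate $O=\sum_j\alpha_jO_{k_j}$. This matrix depends on $\cN$ but not on $\theta$, and it is Hermitian if the $\alpha_j$ are real.

\begin{lemma}\label{LemOp}
For every $\theta\in\Theta$ and $\zeta\in\mathbb C$,
\begin{equation}\label{isometry}
E_\theta|T-\zeta|^2=E\|(O-\zeta)u_\theta\|^2=E\|(O^*-\bar\zeta)u_\theta\|^2 ,
\end{equation}
where the last two expectations are over $\cN$.
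\end{lemma}

\begin{proof}
For $e=(1,e^{i\varphi})^T/\sqrt2$, direct multiplication gives
\begin{equation*}
(e,X(z)e)=1+\re(\bar ze^{i\varphi}),\qquad
(X(z)e,X(z')e)=1+\re[(\bar z+\bar z')e^{i\varphi}]+\re(\bar zz').
\end{equation*}
Take the product over the sample and apply (\ref{pgf}). This shows that $E(u_\theta,O_ku_\theta)$ and $E(O_ku_\theta,O_lu_\theta)$ are equal to the two moments in (\ref{gaussmom}). All terms are integrable because $\|X(z)\|\le1+|z|$ and $k,l\in L^2(\mu)$. Expanding the squares proves the first equality. The second is the first one applied to $\bar T$ and $\bar\zeta$.
\end{proof}

\subsection{Fourier transform in the parameters}

Integrals over $y\in\Theta^*$ are taken with Lebesgue measure on $\R^d$ and counting measure on $\Z^m$. Let $g_s$ be the density on $\Theta^*$ whose characteristic function is $\exp(-s\,\theta^TP\theta/2)$. It is a Gaussian in the real coordinates times the point mass at zero in the integer ones. Given $\cN$, define the probability density
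\begin{equation}\label{pN}
p_\cN(y)=2^{-N}\sum_{\varepsilon\in\{0,1\}^N}g_{1/4}\Big(y-\sum_i\varepsilon_i\psi_i\Big),
\end{equation}
and set
\begin{equation}
B(\xi)=E\int\sqrt{p_\cN(y)\,p_\cN(y-\xi)}\;\ud y .
\end{equation}

\begin{lemma}\label{LemB}
(a) For all $\xi\in\Theta^*$, $q(\xi)\le B(\xi)$.

(b) For $n\in\R^d$, regarded as an element of $\Theta^*$, $1-B(n)\le\frac12n^TCn$.
\end{lemma}

\begin{proof}
Consider the unitary Fourier transform
\begin{equation*}
\Phi(y)=(2\pi)^{-D/2}\int e^{-iy\cdot\theta}\sqrt{\varpi(\theta)}\;u_\theta\,\ud\theta .
\end{equation*}
The transform of $\sqrt\varpi$ is $\sqrt{g_{1/4}}$. The component of $\Phi(y)$ indexed by $\varepsilon$ is therefore $2^{-N/2}\sqrt{g_{1/4}(y-\sum_i\varepsilon_i\psi_i)}$. In particular $\Phi$ is real and $\|\Phi(y)\|^2=p_\cN(y)$. We abbreviate $p=p_\cN$.

(a) Put $\zeta=e^{i\xi\cdot\theta}$ in (\ref{isometry}), average over the prior, and use Plancherel's theorem. We obtain
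\begin{equation*}
E|T-e^{i\xi\cdot\theta}|^2=E\int\|R(y)\|^2\ud y=E\int\|R'(y)\|^2\ud y,
\end{equation*}
where $R(y)=O\Phi(y)-\Phi(y-\xi)$ and $R'(y)=O^*\Phi(y-\xi)-\Phi(y)$. The matrix $O$ cancels in the combination
\begin{equation*}
(\Phi(y-\xi),R(y))-(R'(y),\Phi(y))=p(y)-p(y-\xi).
\end{equation*}
Hence $|p(y)-p(y-\xi)|\le\sqrt{p(y-\xi)}\,\|R(y)\|+\sqrt{p(y)}\,\|R'(y)\|$, which implies
\begin{equation*}
\big(\sqrt{p(y)}-\sqrt{p(y-\xi)}\big)^2\le\|R(y)\|^2+\|R'(y)\|^2 .
\end{equation*}
Integrating and averaging gives $1-B(\xi)\le E|T-e^{i\xi\cdot\theta}|^2$. The infimum of the right side over $T$ is $1-q(\xi)$.

(b) Take $T$ with real coefficients and $\zeta=n\cdot\theta_{\rm r}$. Multiplication by $n\cdot\theta_{\rm r}$ becomes $i\partial_n$ under the Fourier transform, where $\partial_n=n\cdot\nabla$. Thus
\begin{equation*}
E(T-n\cdot\theta_{\rm r})^2=E\int\|O\Phi-i\partial_n\Phi\|^2\ud y .
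\end{equation*}
Since $O$ is Hermitian, $\im(\Phi,O\Phi-i\partial_n\Phi)=-\frac12\partial_np$. For each value of the integer coordinates, $p$ is either identically zero or smooth and positive in the real ones. The Cauchy--Schwarz inequality therefore gives $(\partial_n\sqrt p)^2\le\|O\Phi-i\partial_n\Phi\|^2$ everywhere. Taking the infimum over $T$, we find $E\int(\partial_n\sqrt p)^2\ud y\le n^TCn$. Finally,
\begin{equation*}
1-B(n)=\tfrac12E\int\big(\sqrt{p(y)}-\sqrt{p(y-n)}\big)^2\ud y\le\tfrac12E\int(\partial_n\sqrt p)^2\ud y ,
\end{equation*}
as is seen by writing the difference as an integral along the segment from $y-n$ to $y$.
\end{proof}

\subsection{Comparison with the zero-noise posterior}

\begin{lemma}\label{LemZero}
For all $\xi\in\Theta^*$, $B(\xi)\le\widehat\nu_1(\xi)$.
\end{lemma}

\begin{proof}
Let $\cS$ be a Poisson sample with the doubled intensity $2\mu$. Attach to each of its points two independent fair bits $\varepsilon_i,\varepsilon_i'\in\{0,1\}$. Put $S=\sum_i\varepsilon_i\psi_i$ and $S'=\sum_i\varepsilon_i'\psi_i$, and define the bounded probability density
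\begin{equation*}
G(y)=E[g_{1/2}(y-S)\,|\,\cS].
\end{equation*}
Its characteristic function satisfies $|\widehat G(\theta)|^2=e^{-\theta^TP\theta/2}\prod_i\cos^2(\theta\cdot\psi_i/2)$. Formula (\ref{pgf}), with intensity $2\mu$, gives $E|\widehat G(\theta)|^2=e^{-U(\theta)}$. By Plancherel's theorem,
\begin{equation}\label{autocorr}
E\int G(y)G(y-\xi)\,\ud y=\kappa\,\widehat\nu_1(\xi),\qquad
\kappa=(2\pi)^{-D}\int e^{-U}\ud\theta\in(0,\infty).
\end{equation}

We now express $G^2$ as a mixture of translates of densities of the form (\ref{pN}). Split $\cS$ into the set $\cN_0$ of points with $\varepsilon_i=\varepsilon_i'$, the set $\cN_+$ with bits $(1,0)$, and the set $\cN_-$ with bits $(0,1)$. These are independent Poisson samples with intensities $\mu$, $\mu/2$ and $\mu/2$. Given the three sets, the common bits on $\cN_0$ are independent and fair.

Let $S_\pm$ be the sum of the $\psi_i$ over $\cN_\pm$, and put
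\begin{equation*}
W=g_1(S_+-S_-),\qquad Y=\tfrac12(S_++S_-).
\end{equation*}
Whenever $W\neq0$, the integer coordinates of $S_+$ and $S_-$ agree, so that $Y\in\Theta^*$. Terms with $W=0$ are understood to vanish. We have $S-S'=S_+-S_-$ and $(S+S')/2=Y+\sum_{\cN_0}\varepsilon_i\psi_i$. The formula for the product of two Gaussians gives
\begin{equation*}
g_{1/2}(y-S)\,g_{1/2}(y-S')=W\,g_{1/4}\Big(y-Y-\sum_{\cN_0}\varepsilon_i\psi_i\Big).
\end{equation*}
Given $\cS$, the sums $S$ and $S'$ are independent and identically distributed. Averaging first over the common bits, we obtain
\begin{equation}\label{square}
G(y)^2=E\big[\,W\,p_{\cN_0}(y-Y)\,\big|\,\cS\,\big].
\end{equation}
Integration of (\ref{square}) and comparison with (\ref{autocorr}) at $\xi=0$ show that $E[W]=\kappa$. The conditional Cauchy--Schwarz inequality applied to (\ref{square}) gives
\begin{equation*}
G(y)G(y-\xi)\ge E\Big[\,W\sqrt{p_{\cN_0}(y-Y)\,p_{\cN_0}(y-\xi-Y)}\;\Big|\,\cS\Big].
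\end{equation*}
We integrate over $y$, which removes the shift $Y$, and take the expectation. The sample $\cN_0$ is independent of $W$ and has the same distribution as $\cN$. Therefore $\kappa\,\widehat\nu_1(\xi)\ge E[W]\,B(\xi)=\kappa B(\xi)$.
\end{proof}

Lemmas \ref{LemB}(a) and \ref{LemZero} give $q(\xi)\le\widehat\nu_1(\xi)$, which completes the proof of Theorem \ref{ThmLaw}. Lemmas \ref{LemB}(b) and \ref{LemZero} give, for $n\in\R^d$ and $\delta>0$,
\begin{equation*}
\frac2{\delta^2}\int\big[1-\cos(\delta\,n\cdot\theta_{\rm r})\big]\,\ud\nu_1\le n^TCn .
\end{equation*}
As $\delta\to0$ the left side converges to $n^T\Gamma_1n$. This completes the proof of Theorem \ref{ThmCov}.

\end{document}
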